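# The Speed Limit of Robust Streaming PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a principal subspace can move before it becomes impossible to track. In the model of Bienstock, Jeong, Shukla and Yun, a rank-$k$ spike of strength $\delta$ lies in $p$-dimensional noise of variance $\sigma^2$, and an adversary changes the covariance by at most $\Gamma$ per observation. For Gaussian data, we find the exact minimax boundary of weak recovery in terms of horizon and drift. At zero drift it is the Baik–Ben Arous–Péché threshold. At long horizons it is the speed limit
$$\Gamma_\star=\frac{6\pi}{5\sqrt5}\cdot\frac{\delta^3}{p\,\sigma^4},$$
for every fixed rank and condition number. A polynomial-time spectral method succeeds up to the boundary. Every one-pass algorithm with $o(p^2)$ bits of memory fails above $\Gamma_\star/2$, however long the stream. For $k=1$, a tapered power method with $O(p\log p)$ bits reaches 93% of this smaller bound.

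## 1 Introduction

Principal component analysis in high dimension has a sharp phase transition. Given $T$ observations in $\mathbb R^p$ with a fixed spike, the leading sample eigenvector is correlated with the spike when $T\delta^2/(p\sigma^4)$ exceeds one, and asymptotically orthogonal to it otherwise [2, 19]. This is the Baik–Ben Arous–Péché (BBP) threshold. Enough data will therefore reveal any fixed spike.

Bienstock, Jeong, Shukla and Yun [7] let an adversary move the spike. We use the Gaussian case of their model,
$$x_t=A_tg_t+\sigma z_t,\qquad t=1,\dots,T, \tag{1}$$
where $g_t\in\mathbb R^k$ and $z_t\in\mathbb R^p$ are independent standard Gaussian vectors. The matrix $A_tA_t^\top$ changes by at most $\Gamma$ per step, and the target is the column space of $A_T$. They showed that, for a sufficiently strong spike, the minimax error levels off at order $(p\Gamma)^{1/3}$, up to logarithmic factors. The noisy power method [13] attains this order with $O(pk)$ memory.

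Their bounds do not decide when tracking is possible. That question arises at $\Gamma\asymp1/p$, where their upper bounds are vacuous and their lower bound is a small constant. The bounds also leave open whether limited memory has any cost. We address both questions. Put
$$c_\star=\frac{6\pi}{5\sqrt5}\approx1.686 .$$

1. (Phase boundary; Sections 4 and 5.1) We identify an *effective horizon* that replaces $T/p$ in the BBP condition under drift. Below the resulting threshold, the minimax error tends to its largest possible value (Theorem 1). Above it, one polynomial-time estimator weakly recovers all $k$ directions against every admissible drift (Theorem 3). For $T\gg p$, the threshold is $p\Gamma\sigma^4/\delta^3=c_\star$.

2. (Cost of memory; Sections 4 and 5.2) One-pass algorithms with $o(p^2)$ bits fail once $p\Gamma\sigma^4/\delta^3$ exceeds $c_\star/2$ (Theorem 2). For $k=1$, a multi-step power method with $O(p\log p)$ bits succeeds below $\pi/4$ (Theorem 4). In rank one, subquadratic memory thus lowers the tolerable drift by a factor between $2$ and $2.15$.

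The table summarizes the results for $T\gg p\log p$.

| $\lim p\Gamma\sigma^4/\delta^3$ | One pass, $o(p^2)$ bits | Unrestricted memory |
|---|---|---|
| below $\pi/4\approx0.785$ | possible for $k=1$ | possible |
| between $\pi/4$ and $c_\star/2\approx0.843$ | open | possible |
| between $c_\star/2$ and $c_\star$ | impossible | possible |
| above $c_\star$ | impossible | impossible |

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$. The orthogonal projection onto $V$ is $P_V$, and $d(U,V)=\|P_U-P_V\|$. For a kernel $K$, the symbol $K^2$ denotes its *pointwise* square, and $\|K^2\|$ is the norm of the associated integral operator. Constants $c,C>0$ do not depend on $p$ or on the drift sequence.

## 2 Related work

**PCA under drift.** The model and the cube-root rate are due to [7], the work closest to ours. Later analyses of Oja-type updates under drift include [16, 24]. High-dimensional limits of particular tracking algorithms are derived in [27]. These works do not give a sharp threshold over all estimators.

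**Phase transitions.** For a fixed spike, conditioned second moments show when the BBP threshold is optimal [5, 20], and we use that method for Theorem 1. Structured spiked models with a known prior or noise profile are treated in [4, 17, 23]. Ghasemian et al. [11] use the cavity method to derive a threshold for communities with Markov dynamics. In our problem the dynamics are unknown and adversarial, so the threshold comes from a saddle point. This resembles Pinsker's theorem [21], and the limiting extremal problem is that of Hodges and Lehmann [14] and Epanechnikov [9]. Our spectral method adapts the Bethe Hessian [25]. Its analysis uses the free-probability bounds of [3] and a Fock-space factorization in the spirit of [15].

**Memory constraints.** Memory lower bounds are known for sparse PCA [10, 26] and for adversarially ordered streams [22]. Dey [8] studies the transition of online PCA with a fixed spike. Bounding the Fisher information of a message is a standard approach under communication and memory constraints [6, 28]. Converting it to mutual information by a log-Sobolev inequality is also known [1]. Our additional ingredient is a compression inequality, Lemma 1, whose leading constant yields the factor of two.

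## 3 Mathematical framework

**Definition 1** (from [7]). Fix $\mu\ge1$. The temporal uncertainty set $\mathrm{Tu}(\delta,\Gamma)$ consists of the sequences of rank-$k$ matrices $A_t\in\mathbb R^{p\times k}$ such that the nonzero eigenvalues of $A_tA_t^\top$ lie in $[\delta,\mu\delta]$ and $\|A_tA_t^\top-A_{t-1}A_{t-1}^\top\|\le\Gamma$.

**Definition 2.** The risk of an estimator that outputs a $k$-dimensional subspace $\hat V$ is
$$\sup_{\mathrm{Tu}(\delta,\Gamma)}\mathbb E\,d(\operatorname{ran}A_T,\hat V).$$
Let $\mathcal R^*$ be its infimum over all estimators. Let $\mathcal R^*_s$ be its infimum over one-pass algorithms that keep at most $s$ bits between observations. Their updates may be arbitrary measurable functions of the state, the observation, the time and a freely available random seed.

The distance $d$ equals one exactly when some direction of the target is orthogonal to the whole estimate. *Weak recovery* means that the risk stays bounded away from one.

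Throughout, $k,\mu,\delta,\sigma$ are fixed, all parameters are known, and $p\to\infty$ with
$$\lambda=\frac{\delta}{\sigma^2},\qquad \frac Tp\to\alpha\in(0,\infty],\qquad \frac{p\Gamma}{\delta}\to\gamma\in[0,\infty).$$
We rescale so that $\sigma=1$, and write $S_t=A_tA_t^\top$ and $P_t=P_{\operatorname{ran}A_t}$. The identity $(I-P_{t-1})P_t=(I-P_{t-1})(S_t-S_{t-1})S_t^{+}$ gives
$$\|P_t-P_{t-1}\|\le\Gamma/\delta. \tag{2}$$
Thus $\gamma$ bounds the speed of the subspace when time is measured in units of $p$ observations.

**Definition 3.** For finite $\alpha$, let $\mathcal K(\alpha,\gamma)$ be the set of kernels
$$K_\varphi(\tau,\tau')=\langle\varphi(\tau),\varphi(\tau')\rangle,$$
where $\varphi$ is a $\gamma$-Lipschitz curve from $[0,\alpha]$ to the unit sphere of a real Hilbert space. The *effective horizon* is
$$\kappa(\alpha,\gamma)=\inf_{K\in\mathcal K(\alpha,\gamma)}\|K^2\|,\qquad \kappa(\infty,\gamma)=\lim_{\alpha\to\infty}\kappa(\alpha,\gamma).$$

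**Proposition 1** (Effective horizon). *Let $\alpha<\infty$.*

*(i) The function $\kappa$ is continuous, nondecreasing in $\alpha$ and nonincreasing in $\gamma$, and $\kappa(\alpha,0)=\alpha$. Kernels of finite-dimensional curves are uniformly dense in $\mathcal K(\alpha,\gamma)$.*

*(ii) There are a minimizer $K_*$ and a continuous $\chi\ge0$ with $\int\chi^2=1$ such that*
$$\iint\chi(\tau)\chi(\tau')\,K_*(\tau,\tau')K(\tau,\tau')\,d\tau\,d\tau'\ \ge\ \kappa(\alpha,\gamma)\qquad\text{for all }K\in\mathcal K(\alpha,\gamma).$$

*(iii) For $\gamma>0$,*
$$\frac{c_\star}{\gamma}\Big(1-\frac{\pi^2}{4\alpha^2\gamma^2}\Big)_+^2\le\kappa(\alpha,\gamma)\le\frac{c_\star}{\gamma}.$$
*In particular, $\kappa(\infty,\gamma)=c_\star/\gamma$.*

The proof is in Appendix A. At long horizons, a least favorable path is a helix whose frequencies have the Epanechnikov density:
$$K_E(\tau,\tau')=\int e^{i\omega(\tau-\tau')}f(\omega)\,d\omega,\qquad f(\omega)=\frac{3}{4\Omega}\Big(1-\frac{\omega^2}{\Omega^2}\Big)_+,\qquad\Omega=\sqrt5\,\gamma. \tag{3}$$

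## 4 Minimax lower bound

**Theorem 1** (Unrestricted estimators). *If $\lambda^2\kappa(\alpha,\gamma)<1$, then $\mathcal R^*\to1$. In particular, this holds at every horizon when $\gamma>c_\star\lambda^2$.*

The adversary applies a random rotation to a nearly least favorable curve. A conditioned second moment bounds the overlap between the true path and a posterior draw. For long horizons, the whole remote past is replaced by one Gaussian observation. Its influence, summed over time, stays bounded as the remaining window grows. Appendix B gives the proof.

**Theorem 2** (Subquadratic memory). *If $\gamma>c_\star\lambda^2/2$ and $s=o(p^2)$, then $\mathcal R^*_s\to1$ at every horizon.*

The factor of two has an informal explanation. To use $x_t$, an algorithm needs some knowledge of its hidden coefficient $g_t$. With the data in memory, this knowledge can come from both earlier and later observations, and the total gain is $\lambda^2\int_{-\infty}^{\infty}K_E(\tau,0)^2d\tau$. With little memory, $x_t$ must be compressed before the later observations arrive, so only half of the integral counts.

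The next lemma makes the compression step precise. In it, $O$ is the unknown parameter, $W$ is what the algorithm already knows, and $M$ is what it retains about a new block $X$.

**Lemma 1** (Compression). *Let $B\to\infty$, $B=o(p)$ and $s=o(pB)$. Let $(O,W)$ be random, and let $u_1,\dots,u_B\in\mathbb R^p$ be unit vectors determined by $O$. Let $g\in\mathbb R^B$ and $Z\in\mathbb R^{p\times B}$ be standard Gaussian, independent of each other and of $(O,W)$. Put*
$$X=Z+\sqrt\lambda\,[g_1u_1,\dots,g_Bu_B].$$
*If $M$ is a function of $(X,W)$ with at most $2^s$ values, then*
$$\big\|\mathbb E[Zg\mid O,W,M]\big\|_2^2\le 2p\,I(g;X\mid W)+o(pB).$$
*The error term depends only on $p,B,s,\lambda$.*

The left side controls the Fisher information of $M$. The right side measures how well the hidden coefficients can be inferred when the block arrives. Appendix C proves the lemma and Theorem 2.

## 5 Convergence analysis

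### 5.1 A lifted spectral method

Algorithm 1 attaches a time feature $\varphi_t$ to each observation and works with $x_t\otimes\varphi_t$. The feature curve approximates the least favorable path. By Proposition 1(ii), this one choice works against all other paths.

> **Algorithm 1** (Lifted spectral method)
>
> **Input:** constants $L,b,N,r,\varepsilon$ and a curve $\varphi:[0,L]\to\mathbb S^{D-1}$, all independent of $p$.
>
> 1. Keep the last $n=\lfloor Lp\rfloor$ observations and renumber them $1,\dots,n$. Put $\varphi_t=\varphi(t/p)$, and $t_j=\lfloor jn/N\rfloor$ for $1\le j\le N$.
> 2. For each $j$, set aside $rN+1$ consecutive batches of size $\lfloor\varepsilon p\rfloor$ ending at $t_j$. Let $\hat S_{a,j}$ be the average of $x_tx_t^\top-I$ over the $a$-th batch. Let $\mathcal I$ be the set of remaining times.
> 3. With $Y=\sqrt{b/p}\,[x_t\otimes\varphi_t]_{t\in\mathcal I}$, form
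> $$H=\begin{pmatrix}I+\frac bp\,I_p\otimes\sum_{t\in\mathcal I}\varphi_t\varphi_t^\top&-Y\\-Y^\top&(1+b)I\end{pmatrix}.$$
> 4. For each eigenvector of $H$ with negative eigenvalue, read its first $pD$ coordinates as a $p\times D$ matrix. Let $V$ be the span of all the columns obtained.
> 5. Put $q(x)=1-(1-x/(\mu\lambda))^r$. In noncommuting variables $X_1,\dots,X_N$, let $\mathcal F$ consist of the polynomials $E_j=q(X_N)\cdots q(X_j)$ and $E_jX_i$, for $i,j\le N$. For $F\in\mathcal F$, obtain $\hat F$ by substituting $\hat S_{a,j}$ for $X_j$ whenever it is the $a$-th letter of a monomial.
>
> **Output:** the column space $\hat V$ of $\sum_{F\in\mathcal F}\hat FP_V\Xi_F$, where the $\Xi_F$ are independent standard Gaussian $p\times k$ matrices. If necessary, enlarge it to dimension $k$.

**Theorem 3** (Recovery up to the boundary). *Suppose $\lambda^2\kappa(\alpha,\gamma)>1$. The inputs of Algorithm 1 can be chosen so that, for every $\beta>0$, there is $c>0$ with*
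$$\liminf_{p\to\infty}\ \inf_{\mathrm{Tu}(\delta,\Gamma)}\ \mathbb P\big[d(\operatorname{ran}A_T,\hat V)\le1-c\big]\ge1-\beta.$$
*In particular, $\limsup\mathcal R^*<1$.*

All matrices have size $O(p)$, so the algorithm runs in polynomial time. Theorems 1 and 3 show that the phase boundary is exactly $\lambda^2\kappa(\alpha,\gamma)=1$, for every $k$, $\mu$ and $\lambda>0$.

**Proof sketch.** Without a signal, $H$ is positive definite when $b^2\kappa<1$. Each direction of the moving subspace produces a negative direction of $H$ when $\lambda b\kappa>1$. Some $b$ satisfies both conditions exactly when $\lambda^2\kappa>1$. The resulting eigenvectors may be informative only in the interior of the window, so step 5 transports them to time $T$. Appendix D gives the proof.

### 5.2 A tapered power method

The noisy power method uses only the latest block. Algorithm 2 combines the last $m$ blocks with cosine weights. A different way of reusing past blocks, for stationary data, appears in [29].

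> **Algorithm 2** (Tapered power method)
>
> **Input:** constants $m,\varepsilon,b,C_1$. Put $B=\lfloor\varepsilon p\rfloor$, $\ell_*=\lceil C_1\log p\rceil$ and $h_j=b\varepsilon\cos\frac{(j+1)\pi}{2m+4}$.
>
> 1. Split the last $\ell_*B$ observations into blocks of size $B$. Draw $v_1\sim\mathcal N(0,I_p)$.
> 2. For $\ell=1,\dots,\ell_*-1$, compute
> $$y_\ell=\frac1B\sum_{t\in\text{block }\ell}(x_tx_t^\top-I)v_\ell,\qquad v_{\ell+1}=\sum_{j=1}^{\min(m,\ell)}h_j\,y_{\ell+1-j}.$$
>
> **Output:** the line spanned by $v_{\ell_*}$.

**Theorem 4** (Near-linear memory). *Let $k=1$ and $\gamma<\pi\lambda^2/4$. There are inputs and constants $c,C>0$ such that, for large $p$ and every $T\ge Cp\log p$, Algorithm 2 has risk at most $1-c$. It uses $O(p\log p)$ bits and $O(p)$ arithmetic operations per observation.*

**Proof sketch.** The window ends before the spike can turn through a right angle. The signal therefore obeys a linear recursion with positive coefficients and grows on every admissible path. The noise from different blocks adds in squares, which keeps its gain below one. Appendix E gives the proof.

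## 6 Conclusion

Under adversarial drift, the BBP condition $\lambda^2\alpha>1$ becomes $\lambda^2\kappa(\alpha,\gamma)>1$. The effective horizon saturates at $c_\star/\gamma$, which gives an exact speed limit. Subquadratic memory loses at least half of that speed, and a longer stream cannot compensate.

The exact streaming constant remains open. For $k=1$ we have placed it in $[\pi/4,c_\star/2]$, and for $k>1$ we have proved only the impossibility side. We have not computed the limiting error inside the recoverable region or treated the boundary itself. The lower bounds also apply to the larger sub-Gaussian class of [7], while our algorithmic guarantees are for Gaussian data.

## Appendix A. Technical preliminaries

### A.1 Auxiliary facts

**(F1) Relative entropy.** The Donsker–Varadhan inequality is $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$. For any reference law $Q$, we also have $\mathbb E\,\mathrm{KL}(P_{X|V}\|Q)=I(X;V)+\mathrm{KL}(P_X\|Q)$.

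**(F2) Spheres.** Let $\nu_0$ be uniform on $\mathbb S^m$. Then $\mathbb E_{\nu_0}e^{\langle\theta,a\rangle}\le e^{|\theta|^2/(2m)}$. Averaging over a Gaussian $\theta$ gives $\mathbb E_{\nu_0}e^{m|Pa|^2/4}\le2^{k/2}$ for every rank-$k$ orthogonal projection $P$. If $\nu$ has a smooth positive density $\varrho$ with respect to $\nu_0$, then
$$\frac m2\,|\mathbb E_\nu a|^2\le\mathrm{KL}(\nu\|\nu_0)\le\frac1{2m}\,\mathbb E_\nu|\nabla\log\varrho|^2.$$
The first inequality follows from (F1). The second is the log-Sobolev inequality [18].

**(F3) I-MMSE** [12]. For a bounded random vector $\xi$ and an independent standard Gaussian $Z$,
$$\mathrm{KL}\big(\mathrm{law}(\xi+Z)\,\|\,\mathrm{law}(Z)\big)=\frac12\int_0^1\big\|\mathbb E[\xi\mid\sqrt\theta\,\xi+Z]\big\|_2^2\,d\theta.$$

**(F4) Intrinsic freeness** [3, Theorems 2.1 and 2.8]. Let $X=Q_0+\sum_az_aQ_a$, where the $Q$'s are symmetric $d\times d$ matrices and the $z_a$ are independent standard Gaussians. Define $X_{\rm free}$ by replacing the $z_a$ with a free semicircular family, with trace $\mathrm{tr}_{\rm free}$. Put $v^2=\|\mathrm{Cov}(X)\|$, the norm of the covariance matrix of the entries, and $\tilde v^4=v^2\|\sum_aQ_a^2\|$.

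With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ lies within $C(\tilde v\log^{3/4}d+vt)$ of the spectrum of $X_{\rm free}$. Moreover, for $\zeta>0$,
$$\big\|\mathbb E(X-i\zeta)^{-1}-(\mathrm{id}\otimes\mathrm{tr}_{\rm free})(X_{\rm free}-i\zeta)^{-1}\big\|\le\tilde v^4\zeta^{-5}.$$

### A.2 Proof of Proposition 1

**(i)** A kernel belongs to $\mathcal K(\alpha,\gamma)$ exactly when it is positive semidefinite, equals one on the diagonal, and satisfies $2-2K(\tau,\tau')\le\gamma^2(\tau-\tau')^2$. The set is therefore convex. By Arzelà–Ascoli it is compact in the uniform norm, so a minimizer exists. Geodesic interpolation on a fine grid preserves the Lipschitz constant, which proves the density claim.

Monotonicity in $\gamma$ follows by inclusion, and monotonicity in $\alpha$ by restriction. Rescaling time gives $\kappa(\alpha,\gamma)=\alpha F(\alpha\gamma)$, where $F(x)=\kappa(1,x)$. Since $F$ is nonincreasing and $xF(x)$ is nondecreasing, $F$ is continuous on $(0,\infty)$. Finally, $\cos^2x\le F(x)\le1$ for $x\le\pi/2$, so $F$ is continuous at zero and $F(0)=1$.

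**(ii)** The kernel $K_*^2$ is continuous, nonnegative, and positive near the diagonal. By the Perron–Frobenius theorem for integral operators, its top eigenvalue is simple and has a continuous unit eigenfunction $\chi\ge0$. The right derivative at $\theta=0$ of $\|(K_*+\theta(K-K_*))^2\|$ is therefore $2\iint\chi\chi\,K_*(K-K_*)$. It is nonnegative by minimality.

**(iii)** The density in (3) satisfies $\int\omega^2f=\gamma^2$, so $K_E\in\mathcal K(\alpha,\gamma)$. By Plancherel's identity,
$$\int_{\mathbb R}K_E(\tau,0)^2\,d\tau=2\pi\int f^2=\frac{6\pi}{5\Omega}=\frac{c_\star}{\gamma}. \tag{4}$$
The Schur test gives $\|K_E^2\|\le c_\star/\gamma$.

For the lower bound, let $\varphi$ be any admissible curve. Put $\chi(\tau)=\sqrt{2/\alpha}\sin(\pi\tau/\alpha)$ and $\psi=\chi\varphi$, extended by zero outside $[0,\alpha]$. Then $\int|\psi|^2=1$ and $\int|\psi'|^2\le\gamma^2+\pi^2/\alpha^2$. Dropping the positive part in (3),
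$$\iint\chi\chi\,K_EK_\varphi=\int f|\hat\psi|^2\ge\frac{3\pi}{2\Omega}\Big(1-\frac{\gamma^2+\pi^2/\alpha^2}{\Omega^2}\Big)=\frac{c_\star}{\gamma}\Big(1-\frac{\pi^2}{4\alpha^2\gamma^2}\Big).$$
By Cauchy–Schwarz with weight $\chi(\tau)\chi(\tau')$, the square of the left side is at most $\|K_E^2\|\,\|K_\varphi^2\|$. ∎

### A.3 The hard instances

Fix a $\gamma'$-Lipschitz curve $\varphi:[0,L]\to\mathbb S^{D-1}$, where $\gamma'<\gamma$ or $\gamma'=0$. Let $O$ be a uniformly random $p\times D$ matrix with orthonormal columns. Put
$$n=\lfloor Lp\rfloor,\qquad\varphi_t=\varphi(t/p),\qquad u_t=O\varphi_t,\qquad K_{tt'}=\langle\varphi_t,\varphi_{t'}\rangle.$$
For $c_0\ge0$, consider the experiment
$$x_0=\sqrt{c_0p}\,u_0+z_0,\qquad x_t=\sqrt\lambda\,g_tu_t+z_t\quad(1\le t\le n). \tag{5}$$

We embed (5) in model (1). Since $k$ is fixed, we may take the ambient dimension to be $p+k$. Let $e_1,\dots,e_k$ be the extra coordinate vectors. Choose any $t^*\in\{1,\dots,n\}$ and renumber time so that the stream ends at $t^*$. Set $A_t=\sqrt\lambda\,[e_1,\dots,e_{k-1},u_t]$. Going backward from time $0$, let $u_t$ move along the great circle from $u_0$ to $e_k$, by an angle $\gamma'/p$ per step, and then stay at $e_k$. For large $p$, this sequence lies in $\mathrm{Tu}(\delta,\Gamma)$.

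If $T\le t^*$, the stream has no observations at times $t\le0$, and we may take $c_0=0$. Otherwise, let $\gamma'>0$ and take $c_0=2\lambda/\gamma'$. At most $\pi p/(2\gamma')+1$ of the observations at times $t\le0$ depend on $O$. Given their coefficients $g_t$, their $\mathbb R^p$-components have the form $\beta_tu_0+z_t$. The vector $\beta=(\beta_t)$ satisfies $|\beta|^2\le c_0p$ with probability $1-o(1)$. On that event, these components can be generated as $\beta_tx_0/\sqrt{c_0p}$ plus independent Gaussian noise with covariance $I-\beta\beta^\top/(c_0p)$ across $t$.

Up to total variation $o(1)$, the whole stream up to time $0$ can thus be simulated from $x_0$ and independent randomness. At later times, the extra coordinates are independent of (5).

Let $\hat P$ be the projection onto the output. Then
$$d(\operatorname{ran}A_T,\hat V)\ge1-|\hat Pu_{t^*}|^2. \tag{6}$$
It therefore suffices to find one $t^*$ at which $\mathbb E|\hat Pu_{t^*}|^2$ is small for every allowed estimator in experiment (5).

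## Appendix B. Proof of Theorem 1: minimax lower bound

### B.1 Bounding the overlap

Suppose that $\|K_\varphi^2\|<\kappa'$ and $\vartheta:=\lambda^2\kappa'<1$. Let $\theta=(O,g)$ be the hidden variables in (5), and let $\theta'=(O',g')$ be a conditionally independent draw from their posterior. Put
$$R=O^\top O',\qquad\rho_t=\varphi_t^\top R\varphi_t.$$
We show that
$$\limsup_{p\to\infty}\mathbb E\|R\|_F^2\le\frac{4c_0}{1-\vartheta}. \tag{7}$$

The $D^2\times D^2$ matrix $p^{-1}\sum_tg_t^2(\varphi_t\otimes\varphi_t)(\varphi_t\otimes\varphi_t)^\top$ converges in probability to $\int(\varphi\otimes\varphi)(\varphi\otimes\varphi)^\top$, whose norm is $\|K_\varphi^2\|$. Hence there is an event $\mathcal G$ of probability $1-o(1)$, depending only on $g$, on which
$$\frac1p\sum_{t=1}^ng_t^2(\varphi_t^\top R\varphi_t)^2\le\kappa'\|R\|_F^2\qquad\text{for all }R. \tag{8}$$
For large $p$, the same inequality holds deterministically with $g_t^2$ replaced by one.

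Let $m_\theta$ be the mean of the data given $\theta$, and let $\Lambda_\theta$ be the likelihood ratio against pure noise. Let $\Lambda$ be its prior average. The pair $(\theta,\theta')$ and the data have joint density $\Lambda_\theta\Lambda_{\theta'}/\Lambda$ relative to two independent prior draws and pure noise. Also, $\mathbb P(\Lambda\le1/p)\le1/p$. Thus every event $\mathcal A$ concerning $(\theta,\theta')$ satisfies
$$\mathbb P(\mathcal A)\le\frac1p+p\,\mathbb E_\otimes\big[\mathbf 1_{\mathcal A}\,e^{\langle m_\theta,m_{\theta'}\rangle}\big],$$
where $\mathbb E_\otimes$ refers to independent prior draws. Here
$$\langle m_\theta,m_{\theta'}\rangle=c_0p\rho_0+\lambda\sum_tg_tg_t'\rho_t.$$
Take $\mathcal A=\mathcal G\cap\{\|R\|_F^2\ge x\}$. Integrating over $g'$ and applying (8),
$$\mathbb P(\mathcal A)\le\frac1p+p\,e^{c_0p}\,\mathbb E_\otimes\Big[\mathbf 1\{\|R\|_F^2\ge x\}\,e^{\vartheta p\|R\|_F^2/2}\Big]. \tag{9}$$

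Realize $O$ as the polar factor of a standard Gaussian $p\times D$ matrix $\Xi$. Then $\mathbb E[\Xi\mid O]=a_pO$ for a scalar $a_p$ with $a_p^2/p\to1$. For $0<\beta<1$, Jensen's inequality gives
$$\mathbb E_\otimes e^{\beta a_p^2\|R\|_F^2/2}\le\mathbb E\,e^{\beta\|\Xi^\top O'\|_F^2/2}=(1-\beta)^{-D^2/2}.$$
In particular, $\mathbb E_\otimes e^{(1+\vartheta)p\|R\|_F^2/4}$ is bounded. The last term of (9) is therefore at most $Cp\exp(c_0p-(1-\vartheta)px/4)$, which tends to zero when $x>4c_0/(1-\vartheta)$. Since $\|R\|_F^2\le D$, this proves (7).

### B.2 Completing the proof

Every estimator satisfies
$$\mathbb E|\hat Pu_t|^2=\mathbb E\big\langle\hat P,\ \mathbb E[u_tu_t^\top\mid\text{data}]\big\rangle\le\sqrt{k\,\mathbb E\rho_t^2}. \tag{10}$$

Suppose $\alpha<\infty$. By Proposition 1(i), we can choose $L>\alpha$ and a curve as in A.3 with $\lambda^2\|K_\varphi^2\|<1$. Take $t^*=T$ and $c_0=0$. Then (7) gives $\mathbb E\rho_T^2\to0$, and (6) and (10) prove the claim.

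Suppose $\alpha=\infty$. Choose $\gamma'<\gamma$ and $\kappa'$ with $c_\star/\gamma'<\kappa'<\lambda^{-2}$. For each $L$, Proposition 1 provides a finite-dimensional $\gamma'$-Lipschitz curve with $\|K_\varphi^2\|<\kappa'$. By (7) and the deterministic version of (8),
$$\min_{1\le t\le n}\mathbb E\rho_t^2\le\frac{4\kappa'c_0}{(1-\vartheta)L}+o(1).$$
Take $t^*$ to be a minimizer. The constants $\kappa',c_0,\vartheta$ do not depend on $L$, so letting $p\to\infty$ and then $L\to\infty$ proves the claim. ∎

## Appendix C. Proof of Theorem 2: subquadratic memory

### C.1 Proof of Lemma 1

Write $F=F(O,W,M)=\mathbb E[Zg\mid O,W,M]$. Let $P_0$ be the law of $Z$. We will use the bound
$$\mathbb E\,\mathrm{KL}(P_{X|O,W,g}\|P_0)=\lambda B/2. \tag{11}$$
Since $|Xg-Zg|\le\sqrt\lambda\,|g|^2$,
$$\|F\|_2^2=\mathbb E\langle F,Zg\rangle\le\mathbb E\langle F,Xg\rangle+O(B)\|F\|_2. \tag{12}$$

**Step 1: posterior draws.** Choose an integer $r\ge1$ with $r=o(B)$ and $s=o(pr)$. Given $(X,W)$, draw $(O^i,g^i)$, for $i\le r$, independently from the posterior of $(O,g)$. Each tuple $(O^i,g^i,X,W)$ has the law of $(O,g,X,W)$. Put $F^i=F(O^i,W,M)$.

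Gram–Schmidt gives orthonormal vectors $w_1,\dots,w_r\in\mathbb R^p$ such that $F^i\in\operatorname{span}(w_1,\dots,w_i)$ and $w_i$ depends only on $F^1,\dots,F^i$. In degenerate cases, choose $w_i$ by any fixed rule. Let $\Pi_i$ be the projection in $\mathbb R^B$ onto the span of $X^\top w_1,\dots,X^\top w_{i-1}$. Then
$$(I-\Pi_i)X^\top F^i=\langle F^i,w_i\rangle\,(I-\Pi_i)X^\top w_i,$$
and so
$$\langle F^i,Xg^i\rangle\le|F^i|\Big(\|X\|\,|\Pi_ig^i|+|X^\top w_i|\,|g^i|\Big).$$

We have $\|X\|\le\|Z\|+\sqrt\lambda\,|g|$ and $B=o(p)$. With probability $1-o(1)$, therefore, $\|X\|^2\le(1+o(1))p$ and $|g^i|^2\le2B$. The variable $\|X\|^2|g^i|^2/(pB)$ has a bounded second moment, so the exceptional event contributes $o(1)$ to its mean. By (12) and Cauchy–Schwarz, for every $i\le r$,
$$\|F\|_2\le\sqrt p\,\|\Pi_ig^i\|_2+\sqrt{2B}\,\|X^\top w_i\|_2+o(\sqrt{pB}). \tag{13}$$

**Step 2: the second term is negligible for some $i$.** The vectors $w_i$ are functions of $V=(W,M,O^1,\dots,O^r)$. The $O^i$ are independent given $(X,W)$, and $M$ has entropy at most $s$. By (F1) and (11),
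$$\mathbb E\,\mathrm{KL}(P_{X|V}\|P_0)\le\mathbb E\,\mathrm{KL}(P_{X|W}\|P_0)+r\,I(X;O\mid W)+s\le\frac{\lambda rB}2+s.$$
For fixed orthonormal vectors, $\sum_i|X^\top w_i|^2$ is $\chi^2_{rB}$ under $P_0$. Applying (F1) conditionally on $V$,
$$\frac14\sum_{i=1}^r\|X^\top w_i\|_2^2\le\frac{\lambda rB}2+s+\frac{rB}2\log2.$$
Hence some $i$ satisfies $\|X^\top w_i\|_2^2\le4s/r+O(B)=o(p)$. Fix this $i$.

**Step 3: the first term.** The projection $\Pi_i$ is independent of $g^i$ given $(X,W)$. Since $g$ is independent of $W$,
$$I(g^i;\Pi_i)\le I(g;X,W)=I(g;X\mid W).$$
Apply (F1) with the product of the marginals of $g^i$ and $\Pi_i$ as the reference law. As $\Pi_i$ has rank at most $r$, for every $0<\theta<1$,
$$\frac\theta2\,\|\Pi_ig^i\|_2^2\le I(g;X\mid W)+\frac r2\log\frac1{1-\theta}.$$
Take $\theta=1-r/B$. By (11), $I(g;X\mid W)\le\lambda B/2$, so
$$\|\Pi_ig^i\|_2^2\le2I(g;X\mid W)+o(B).$$
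Substituting into (13) and squaring proves the lemma. ∎

### C.2 A one-sided information inequality

Choose $B\to\infty$ with $B=o(p)$ and $s=o(pB)$. Split $x_1,\dots,x_n$ in (5) into consecutive blocks $X_1,X_2,\dots$ of size $B$, the last one possibly shorter.

A *protocol* is a sequence of messages $M_\ell=M_\ell(W_{\ell-1},X_\ell)$, each with at most $2^s$ values, where $W_\ell=(x_0,M_1,\dots,M_\ell)$. Fix the seed of an $s$-bit algorithm and the auxiliary randomness of A.3. Its states at the ends of the blocks then form a protocol.

Put $p'=p-D$ and $O_t^\perp=O(I-\varphi_t\varphi_t^\top)$. Given $O_t^\perp$, the vector $u_t$ is uniform on a copy of $\mathbb S^{p'}$. For $t$ in block $\ell$, define
$$J_t=\sup_{\text{protocols}}\ \frac2{p'}\,I(u_t;W_{\ell-1}\mid O_t^\perp).$$
By (F1), $J_t\le c_0+\lambda L+o(1)$.

**Lemma 2.** *Uniformly in $t\le n$,*
$$J_t\le c_0K_{t0}^2+\frac{\lambda^2}p\sum_{1\le t'<t}K_{tt'}^2\,J_{t'}+o(1).$$

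*Proof.* Fix a protocol. All error terms below are uniform over protocols.

**Step 1: information about the coefficients.** Consider a full block $j$, with coefficients $g$ and noise matrix $Z$. Let $X^\theta$ be the block with its signal multiplied by $\sqrt\theta$. For fixed $g$ and $t'$ in the block, Jensen's inequality, (F2) and the chain rule give
$$\big\|\mathbb E[u_{t'}\mid W_{j-1},X^\theta]\big\|_2^2\le\frac2{p'}\,I(u_{t'};W_{j-1},X^\theta\mid O_{t'}^\perp)\le J_{t'}+\frac{\lambda|g|^2}{p'}.$$
By (F1), and by (F3) applied conditionally on $(g,W_{j-1})$,
$$2I(g;X_j\mid W_{j-1})\le2\,\mathbb E\,\mathrm{KL}(P_{X_j|g,W_{j-1}}\|P_0)\le\lambda\sum_{t'\in\text{block }j}J_{t'}+O(B^2/p).$$
Put $F_j=\mathbb E[Zg\mid O,W_j]$. Lemma 1 now yields
$$\|F_j\|_2^2\le\lambda p\sum_{t'\in\text{block }j}J_{t'}+o(pB). \tag{14}$$

**Step 2: Fisher information.** Fix $t$ in block $\ell$. Hold $O_t^\perp$ fixed and regard $a=u_t$ as the parameter, so that $u_{t'}=K_{tt'}\,a+O_t^\perp\varphi_{t'}$. The likelihood of $W_{\ell-1}$ is the density of $x_0$ times the conditional probabilities of the successive messages. Each such probability is the measure of a fixed set under a Gaussian mixture. It is therefore smooth in $a$, and either positive or identically zero.

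Differentiating under the integral, the gradient of the log-likelihood is
$$\sqrt{c_0p}\,K_{t0}\,z_0+\sqrt\lambda\sum_{j<\ell}\mathbb E\Big[\sum_{t'\in\text{block }j}K_{tt'}\,g_{t'}z_{t'}\ \Big|\ O,W_j\Big].$$
Given $O$, these terms are martingale differences, so their second moments add.

Within a block, $K_{tt'}$ varies by $O(B/p)=o(1)$. Replacing it by one of its values in the block changes the inner sum by $o(\sqrt{pB})$ in $L^2$. By (14) and the boundedness of the $J_{t'}$, the second moment of the gradient is at most
$$c_0p^2K_{t0}^2+\lambda^2p\sum_{1\le t'<t}K_{tt'}^2J_{t'}+o(p^2).$$

The posterior density of $a$ given $(W_{\ell-1},O_t^\perp)$ is proportional to the likelihood. Its spherical log-gradient is a projection of the gradient above. The log-Sobolev inequality in (F2) thus bounds $I(u_t;W_{\ell-1}\mid O_t^\perp)$ by the last display divided by $2p'$. Taking the supremum over protocols proves the lemma. ∎

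### C.3 Completing the proof

Choose $\gamma'<\gamma$ and $\kappa_+$ with $c_\star/(2\gamma')<\kappa_+<\lambda^{-2}$. For each $L$, approximate the kernel (3) at speed $\gamma'$ by a finite-dimensional curve. By (4) and symmetry, we can arrange that
$$\sup_{0\le\tau'\le L}\int_{\tau'}^LK_\varphi(\tau,\tau')^2\,d\tau<\kappa_+.$$
Summing Lemma 2 over $t$ gives
$$\frac1p\sum_tJ_t\le c_0\kappa_++\lambda^2\kappa_+\cdot\frac1p\sum_tJ_t+o(1).$$
Hence some $t^*$ satisfies
$$J_{t^*}\le\frac{c_0\kappa_+}{(1-\lambda^2\kappa_+)L}+o(1).$$
This $t^*$ does not depend on the algorithm, because $J_t$ is a supremum over protocols. We end the stream at $t^*$.

If $t^*$ lies in block $\ell$, the output is a function of $(W_{\ell-1},X_\ell)$. By (11), the block $X_\ell$ adds at most $\lambda B/2$ to the conditional mutual information. Now (F1) and (F2) give
$$\frac{p'}4\,\mathbb E|\hat Pu_{t^*}|^2\le\frac{p'}2J_{t^*}+\frac{\lambda B}2+\frac k2\log2.$$
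Thus $\mathbb E|\hat Pu_{t^*}|^2\le2J_{t^*}+o(1)$ for every value of the fixed randomness. Apply (6), let $p\to\infty$, and then let $L\to\infty$. ∎

## Appendix D. Proof of Theorem 3: the lifted spectral method

All estimates in this appendix are uniform over $\mathrm{Tu}(\delta,\Gamma)$.

### D.1 Choosing the parameters

By Proposition 1(i), choose a finite $L<\alpha$ and $\gamma'>\gamma$ such that $\kappa=\kappa(L,\gamma')$ satisfies $\lambda^2\kappa>1$. Choose $b$ with $b^2\kappa<1<\lambda b\kappa$. Let $K_*$ and $\chi$ be as in Proposition 1(ii). Approximating $K_*$ by a finite-dimensional curve $\varphi$, we obtain $\eta>0$ such that
$$b^2\|K_\varphi^2\|<1,\qquad\lambda b\iint\chi\chi\,K_\varphi K\ge1+\eta\quad\text{for all }K\in\mathcal K(L,\gamma'). \tag{15}$$

We will take $N$ large. Given $N$, choose $r$ so that $\|q(S_t)-P_t\|\le N^{-2}$ for all admissible $S_t$. The parameter $\varepsilon$ is chosen last. It is always small enough that the batches are disjoint and contain at most $p/N$ observations in total. Constants $c,C$ without subscripts do not depend on $N,r,\varepsilon$.

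### D.2 The noise matrix

Let $H_0$ be the matrix $H$ with each $x_t$ replaced by $z_t$.

**Lemma 3.** *There is $c>0$ such that the event $\mathcal E=\{H_0\succeq cI\}$ has probability $1-o(1)$. Moreover,*
$$\sup_{|w|=|w'|=1}\mathbb E\big[\mathbf 1_{\mathcal E}\,\langle w,(H_0^{-1}-I)w'\rangle^2\big]\to0.$$

*Proof.* For $a=(i,t)$ with $i\le p$ and $t\in\mathcal I$, let $z_a$ be the $i$-th coordinate of $z_t$. Let $Q_a$ be the symmetric matrix with zero diagonal blocks and upper right block $\sqrt{b/p}\,(e_i\otimes\varphi_t)e_t^\top$. Define $\mathcal S(M)=\sum_aQ_aMQ_a$. On block-diagonal matrices, direct calculation gives
$$\mathcal S:\ \big(I_p\otimes\Psi,\ \operatorname{diag}(m_t)\big)\ \longmapsto\ \Big(\frac bp\,I_p\otimes\sum_tm_t\varphi_t\varphi_t^\top,\ \operatorname{diag}(b\,\varphi_t^\top\Psi\varphi_t)\Big). \tag{16}$$
In particular,
$$H_0=I+\mathcal S(I)-\sum_az_aQ_a.$$

Two applications of $\mathcal S$ multiply the vector $(m_t)$ by the matrix $\mathsf K=(b^2\langle\varphi_t,\varphi_{t'}\rangle^2/p)_{t,t'\in\mathcal I}$. By (15), $\|\mathsf K\|\le\theta<1$ for large $p$, with $\theta$ independent of $\mathcal I$. Each row of $\mathsf K$ has Euclidean norm at most $b^2\sqrt n/p$. Hence every entry of $\mathsf K^j\mathbf 1$ is at most $b^2L\theta^{j-1}$. Together with (16), this gives
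$$\|\mathcal S^j(I)\|\le C\theta^{j/2}.$$

Realize the free semicircular family on the full Fock space as $l_a+l_a^*$. The creation operators satisfy $l_a^*l_{a'}=\mathbf 1\{a=a'\}$, each $l_a^*$ annihilates the vacuum, and the trace is the vacuum expectation. Put $\mathcal L=\sum_aQ_a\otimes l_a$. Then $(\mathcal L^j)^*\mathcal L^j=\mathcal S^j(I)\otimes1$. Therefore
$$H_{0,\rm free}=(I-\mathcal L)^*(I-\mathcal L),\qquad\|(I-\mathcal L)^{-1}\|\le\sum_{j\ge0}\|\mathcal L^j\|\le C.$$
It follows that $H_{0,\rm free}\succeq2cI$ for some $c>0$. The operator $(I-\mathcal L^*)^{-1}$ fixes every vector of the form $w\otimes\text{vacuum}$. Since $H_{0,\rm free}^{-1}=(I-\mathcal L)^{-1}(I-\mathcal L^*)^{-1}$, we get
$$(\mathrm{id}\otimes\mathrm{tr}_{\rm free})\,H_{0,\rm free}^{-1}=I.$$

The $Q_a$ are orthogonal, with squared Frobenius norm $2b/p$. Thus $v^2=2b/p$ and $\tilde v^4=O(1/p)$ in (F4). The spectral bound there gives $\mathbb P(\mathcal E)\to1$.

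For $\zeta=p^{-1/10}$, the resolvent bound in (F4) gives $\|\mathbb E(H_0-i\zeta)^{-1}-I\|\to0$. By the Gaussian Poincaré inequality, $w^\top(H_0-i\zeta)^{-1}w'$ has variance at most $v^2\zeta^{-4}=o(1)$. On $\mathcal E$, replacing $(H_0-i\zeta)^{-1}$ by $H_0^{-1}$ costs at most $\zeta/c^2$. ∎

### D.3 The negative eigenspace

Define the lifted signal covariance
$$G=\frac bp\sum_{t\in\mathcal I}S_t\otimes\varphi_t\varphi_t^\top.$$

**Lemma 4.** *With probability $1-o(1)$, $\dim V\le C$. Moreover, uniformly over $w$ with $|w|\le C$ in any deterministic subspace of $\mathbb R^p\otimes\mathbb R^D$ of dimension at most $k$,*
$$\langle w,(G-I)w\rangle\le C\,\big|(P_V\otimes I)(G-I)w\big|+o_{\mathbb P}(1).$$

*Proof.* Write $H=H_0-\mathcal D$, where
$$\mathcal D=\begin{pmatrix}0&\Delta\\\Delta^\top&0\end{pmatrix},\qquad\Delta=\sqrt{b/p}\,[A_tg_t\otimes\varphi_t]_{t\in\mathcal I}.$$
The matrix $\mathcal D$ is independent of $H_0$. Independence of the $g_t$ gives $\mathbb E\|\Delta\Delta^\top-G\|_F^2=O(1/p)$, and $\|\mathcal D\|_F\le C$ with probability $1-o(1)$. We work on this event and on $\mathcal E$.

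On the negative eigenspace of $H$, the quadratic form of $\mathcal D$ exceeds $c$ times the squared norm. This eigenspace therefore has dimension at most $\|\mathcal D\|_F^2/c^2$, which bounds $\dim V$.

Put $\xi=(w,\Delta^\top w)$ and $\psi=H_0^{-1}\xi$, so that $|\psi|\le C$. Condition on $\mathcal D$, expand in its eigenbasis, and apply Lemma 3. Since $\|\mathcal D\|_F\le C$, this gives $|\mathcal D(H_0^{-1}-I)\xi|=o_{\mathbb P}(1)$. Hence
$$H\psi=\xi-\mathcal D\xi+o_{\mathbb P}(1)=\big((I-G)w,\,0\big)+o_{\mathbb P}(1).$$
A second application of Lemma 3 gives $\langle\psi,H\psi\rangle=\langle w,(I-G)w\rangle+o_{\mathbb P}(1)$. These errors are linear or quadratic in $w$, so they are uniform on bounded subsets of the given subspace.

Let $\Pi$ be the projection onto the negative eigenspace of $H$. Then $\langle\psi,H\psi\rangle\ge-|\psi|\,|\Pi H\psi|$. By the definition of $V$, we have $|\Pi(w',0)|\le|(P_V\otimes I)w'|$ for every $w'$. Combining these facts proves the lemma. ∎

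### D.4 Transport to the terminal time

For $F\in\mathcal F$, we also write $F$ for its value at $X_j=S_{t_j}$.

**Step 1: a test vector for each terminal direction.** Let $y\in\operatorname{ran}A_T$ be a unit vector, and put $y_j=P_{t_j}P_{t_{j+1}}\cdots P_{t_N}y$. By (2), for large $N$ and then large $p$, the angle between $y_j$ and $y_{j+1}$ is at most $\gamma'L/N$. Consequently
$$|y_j|\ge\cos^N(\gamma'L/N)\ge1-C/N.$$
The choice of $r$ gives $|E_j^\top y-y_j|\le1/N$.

Let $\bar y(\tau)$ be the piecewise geodesic curve through the points $y_j/|y_j|$ at times $jL/N$, constant on $[0,L/N]$. Its kernel belongs to $\mathcal K(L,\gamma')$. By (15), the vector $\bar w=\int\chi\,\bar y\otimes\varphi$ satisfies
$$\frac{1+\eta}{\lambda b}\le|\bar w|^2\le L.$$

Let $\omega_j$ and $\Phi_j$ be the integrals of $\chi\varphi$ and $\varphi\varphi^\top$ over $[(j-1)L/N,\,jL/N]$. Define
$$w=\sum_jE_j^\top y\otimes\omega_j,\qquad G_N=b\sum_iS_{t_i}\otimes\Phi_i.$$
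Then $w$ is linear in $y$, $|w-\bar w|\le C/N$, and $\|G-G_N\|\le C/N$. Using $S_{t_i}\succeq\lambda P_{t_i}$ and then Cauchy–Schwarz,
$$\langle w,Gw\rangle\ge\lambda b\int\langle\bar y\otimes\varphi,\bar w\rangle^2\,d\tau-\frac CN\ge\lambda b\,|\bar w|^4-\frac CN\ge(1+\eta)|\bar w|^2-\frac CN.$$
Hence $\langle w,(G-I)w\rangle\ge\eta/(\lambda b)-C/N$.

Fix $N$ large enough. By Lemma 4, with probability $1-o(1)$, we have $|(P_V\otimes I)(G_N-I)w|\ge c$ simultaneously for all $y$. On the other hand,
$$(G_N-I)w=b\sum_{i,j}(E_jS_{t_i})^\top y\otimes\Phi_i\omega_j-\sum_jE_j^\top y\otimes\omega_j,$$
and $b\sum_{i,j}|\Phi_i\omega_j|+\sum_j|\omega_j|\le(bL+1)\sqrt L$. So there is $c_1>0$, independent of $\varepsilon$, such that with probability $1-o(1)$,
$$\max_{F\in\mathcal F}|P_VF^\top y|\ge2c_1\qquad\text{for all unit }y\in\operatorname{ran}A_T. \tag{17}$$

**Step 2: replacing $F$ by $\hat F$.** Each batch estimate has three properties.

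- Its mean is within $C(rN+1)\varepsilon$ of $S_{t_j}$.
- Its norm is at most $C_\varepsilon$ with probability $1-o(1)$.
- For fixed unit vectors $y,v$, the variance of $\langle y,\hat S_{a,j}v\rangle$ is at most $C/(\varepsilon p)$.

The factors of a monomial use disjoint batches. Replacing them by their means one at a time gives
$$|\langle y,(\hat F-F)v\rangle|\le C_N\varepsilon+o_{\mathbb P}(1)$$
for unit vectors $y,v$ independent of the batches. The constant $C_N$ does not depend on $\varepsilon$.

The subspace $V$ is independent of the batches and has dimension at most $C$ with probability $1-o(1)$. Apply the last bound to orthonormal bases of $V$ and $\operatorname{ran}A_T$, and fix $\varepsilon$ small enough. Then (17) holds with $\hat F$ in place of $F$ and $c_1$ in place of $2c_1$.

**Step 3: extracting $k$ directions.** Let $U$ be an orthonormal basis matrix of $\operatorname{ran}A_T$, and let $\hat U=\sum_F\hat FP_V\Xi_F$. Condition on data for which the preceding bounds hold. The $k\times k$ matrix $U^\top\hat U$ has independent centered Gaussian columns with covariance
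$$\sum_FU^\top\hat FP_V\hat F^\top U\succeq c_1^2I.$$
Also, $\mathbb E\|\hat U\|_F^2\le C_{N,\varepsilon}$. Given $\beta>0$, there is therefore $c_2>0$ such that, with conditional probability at least $1-\beta$, the least singular value of $U^\top\hat U$ is positive and at least $c_2\|\hat U\|$. On this event, every unit vector in $\operatorname{ran}\hat U$ has projection of length at least $c_2$ on $\operatorname{ran}A_T$. Thus $d(\operatorname{ran}A_T,\hat V)\le\sqrt{1-c_2^2}$. ∎

## Appendix E. Proof of Theorem 4: the tapered power method

### E.1 Parameters and initialization

Choose $\gamma'\in(\gamma,\pi\lambda^2/4)$. For an integer $m\ge1$, put
$$\vartheta=\frac{\pi}{2m+4},\qquad\varepsilon=\frac{\vartheta}{\gamma'},\qquad c_j=\cos((j+1)\vartheta),\qquad\kappa_m=\varepsilon\sum_{j=1}^mc_j^2.$$
As $m\to\infty$, $\kappa_m\to\pi/(4\gamma')$. Fix $m$ with $\lambda^2\kappa_m>1$, and then fix $b$ with
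$$b^2\kappa_m<1<\lambda b\kappa_m. \tag{18}$$
The weights are $h_j=b\varepsilon c_j>0$. Below, sums and maxima over $j$ run over $1\le j\le\min(m,\ell-1)$.

Write $a_t\in\mathbb R^p$ for $A_t$. By (2), we may choose signs so that consecutive vectors make an angle of at most $\gamma'/p$. For $t$ in block $\ell$ and $t'$ in block $\ell-j$, it follows that
$$\lambda c_j\le\langle a_t,a_{t'}\rangle\le\mu\lambda. \tag{19}$$
For $t$ in block $\ell$, put $f_t=\langle a_t,v_\ell\rangle$.

Let $u$ be the direction of the spike at the start of block 1, and write $v_1=\xi u+v^\perp$ with $v^\perp\perp u$. Summing increments along the block gives
$$\mathbb E\max_{t\in\text{block }1}\big|\langle a_t/|a_t|,\,v^\perp\rangle\big|\le\vartheta\le\pi/6.$$
With probability bounded below, this maximum is at most one, $\xi\in[4,5]$, and $|v_1|^2\le2p$. On this event, $|a_t|\le f_t\le6|a_t|$ throughout block 1. We condition on any such $v_1$.

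### E.2 Growth of the mean

Write
$$y_\ell=\frac1B\sum_{t\in\text{block }\ell}a_tf_t+n_\ell.$$
The $n_\ell$ are martingale differences. For $t$ in block $\ell\ge2$,
$$f_t=\sum_j\frac{h_j}B\sum_{t'\in\text{block }\ell-j}\langle a_t,a_{t'}\rangle f_{t'}+\sum_jh_j\langle a_t,n_{\ell-j}\rangle. \tag{20}$$

Let $F_\ell$ be the minimum of $\mathbb Ef_t$ over block $\ell$. By (19) and (20), all these means are positive, and those in block $\ell$ lie in $[F_\ell,CF_\ell]$. Moreover,
$$F_\ell\ge\sum_j\lambda h_jc_j\,F_{\ell-j}.$$
By (18), there is $\eta>0$ with $\sum_{j=1}^m\lambda h_jc_j(1+\eta)^{-j}\ge1$. Therefore
$$F_{\ell'}\ge c\,(1+\eta)^{\ell'-\ell}F_\ell\qquad(\ell'\ge\ell). \tag{21}$$
For $\ell'\le\ell+m$, this follows from a single term of the recursion. For larger $\ell'$, it follows by induction.

### E.3 Second moments

For $x\sim\mathcal N(0,\Sigma)$, the covariance of $xx^\top v$ is $(v^\top\Sigma v)\Sigma+\Sigma vv^\top\Sigma$. Hence
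$$\|n_\ell\|_2^2\le(\varepsilon^{-1}+o(1))\|v_\ell\|_2^2+C\max_{t\in\text{block }\ell}\|f_t\|_2^2,\qquad\|\langle a_t,n_\ell\rangle\|_2\le Cp^{-1/2}\|v_\ell\|_2.$$

Let $\rho_\ell$ be the maximum of $\|f_t\|_2/\mathbb Ef_t$ over blocks $1,\dots,\ell$. Thus $\rho_1=1$. By (21), $\|f_t\|_2\le C\rho_\ell F_\ell$ throughout those blocks.

The $n_\ell$ are orthogonal in $L^2$, and $\sum_{j=1}^mh_j^2/\varepsilon=b^2\kappa_m<1$. So there is $\theta<1$ such that, for large $p$,
$$\|v_\ell\|_2\le\theta\max_j\|v_{\ell-j}\|_2+C\max_{t\text{ before block }\ell}\|f_t\|_2.$$
Induction gives
$$\|v_\ell\|_2\le\sqrt{2p}\,\theta^{(\ell-1)/m}+C\rho_\ell F_\ell. \tag{22}$$

The coefficients of the $f_{t'}$ in (20) are positive. By Minkowski's inequality,
$$\|f_t\|_2\le\rho_{\ell-1}\,\mathbb Ef_t+Cp^{-1/2}\max_j\|v_{\ell-j}\|_2.$$
Divide by $\mathbb Ef_t\ge F_\ell$ and use (21) and (22). This yields
$$\rho_\ell\le(1+Cp^{-1/2})\,\rho_{\ell-1}+C\theta^{\ell/m}.$$
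Therefore $\rho_\ell\le C$ for all $\ell\le\sqrt p$.

### E.4 Completing the proof

By (21), we can choose $C_1$ so that $F_{\ell_*}\ge\sqrt p$. Write $v=v_{\ell_*}$. Then (22) gives $\|v\|_2\le CF_{\ell_*}$, while
$$\mathbb E\big[f_T\mathbf 1\{|v|\ge1\}\big]\ge F_{\ell_*}-\sqrt{\mu\lambda}\ge F_{\ell_*}/2.$$
By Cauchy–Schwarz,
$$\mathbb E\Big[\frac{\langle a_T,v\rangle^2}{|a_T|^2|v|^2}\,\mathbf 1\{|v|\ge1\}\Big]\ge\frac{F_{\ell_*}^2}{4\mu\lambda\,\|v\|_2^2}\ge c.$$
The initialization event has probability bounded below, so the risk is at most $1-c$, with a smaller $c$.

It remains to count bits. The algorithm stores $O(m)$ vectors. With probability $1-o(1)$, the sample covariances of all $O(\log p)$ blocks have norm at most $C$, and $|v_1|^2\le2p$. On this event, all stored numbers are at most $p^C$ in magnitude, and each rounding error is amplified by at most $p^C$. Using $O(\log p)$ bits per number therefore changes $v$ by $o(1)$. The overlap bound above involves only the event $|v|\ge1$, so it survives the rounding. ∎
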